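# Hunting Elusive Hiding Targets: Whittle's Index Policy Can Lose a Factor Approaching e

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the sensor scheduling model of Niño-Mora and Villar, in which $M$ imperfect sensors hunt targets that react to a search by hiding. The objective is the expected discounted reward net of search costs. In their experiments, Whittle's index policy is nearly optimal and never worse than the myopic policy. For every $M$ and every discount factor $\beta\in(0,1)$, we construct instances in which the myopic policy beats it by a factor arbitrarily close to an explicit constant $C_\beta\in[2,e)$, with $C_\beta\to e$ as $\beta\nearrow1$. This is sharp when targets are plentiful. If each target type occurs at least $L\ge M$ times, the worst-case ratio of the index policy to the optimum is $1/C_\beta$, up to an error that decays exponentially in $L/M$ for fixed $\beta$. For arbitrary discounted instances, we prove that the policy earns at least $1/20$ of the optimum.

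**Keywords:** Smart targets; sensor scheduling; restless bandits; Whittle's index; worst-case analysis.

## 1 Introduction

### 1.1 Background and Motivation

When a failed search drives a target into hiding, a scheduler must decide when to search as well as where. Niño-Mora and Villar [7] formulate this problem as a multi-armed restless bandit problem (MARBP), and propose the index policy of Whittle [9]. Their simulations indicate that it is nearly optimal and at least as good as the myopic policy. They give no performance guarantee.

Existing theory does not supply one. The asymptotic optimality theorem of Weber and Weiss [8] concerns the average criterion and needs a global attractor condition. Guha, Munagala and Shi [4] obtain a factor of about two for a thresholded variant of Whittle's policy, for two-state arms with perfect observations under the average criterion. Liu and Zhao [6] bound the loss for identical channels. These last two models have no capture events. Under discounting, Ghosh, Nagaraj, Jain and Tambe [3] show that general indexable projects can make Whittle's policy lose a factor close to $1/(1-\beta)$. Their projects are lost unless they are attended, whereas an elusive target becomes easier to find when it is left alone rather than searched.

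### 1.2 Goals and Contributions

The goal of this paper is to determine how much of the performance observed in [7] can be guaranteed. Let

$$h=\frac{\beta}{1-\beta},\qquad k=\lfloor h\rfloor,\qquad f=h-k,\qquad C_\beta=(1-f)\beta^{-k}+f\beta^{-k-1}.$$

Since $C_\beta=(1+1/h)^k(1+f/h)$, we have $2\le C_\beta<e$, and $C_\beta\to e$ as $\beta\nearrow1$. For the discount factors $0.7$ and $0.99$ used in [7], $1/C_\beta$ is about $0.429$ and $0.370$.

The contributions, all for $0<\beta<1$, are the following.

1. With heterogeneous targets and search costs, Whittle's policy can earn a fraction arbitrarily close to $1/C_\beta$, or less, of the myopic policy's reward (Proposition 4). This holds for any number of sensors, and for indexable sites.
2. The constant is the exact worst case in the limit where every target type is replicated many times (Theorem 6).
3. Without replication, the policy always earns at least $1/20$ of the optimum (Theorem 12). So the unbounded losses of [3] cannot occur in this model.
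4. With identical targets and free search, the ratio can still fall to $2/e+o(1)$ as $\beta\nearrow1$. Further, no index computed from a site's own data guarantees more than $(\sqrt5-1)/2$ for all $\beta$ (Section 5).

The loss comes from a delay. While a target is emerging, its index can lag $h$ slots behind its one-slot reward, but no more, and $\beta^h\to1/e$.

Section 2 describes the model. Section 3 derives the properties of the index that we need. Section 4 contains the worst-case analysis, and Section 5 treats free search and other index policies. Section 6 concludes.

## 2 Model Description and MARBP Formulation

There are $M$ sensors and $N\ge M$ independent targets, each at its own site. We drop the site label $n$ when discussing a single site. Under action $a$ ($1$ for searching, $0$ otherwise), a hidden target becomes exposed with probability $p_a$, and an undetected exposed target hides with probability $q_a$. We assume

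$$0<p_1<p_0,\qquad 0<q_0<q_1,\qquad \rho_a:=1-p_a-q_a>0.$$

(Section 2 of [7] prints the inequality between $p_0$ and $p_1$ reversed. Its verbal description and its experiments use the one above.)

A search costs $c\ge0$. It detects an exposed target with probability $d=1-\alpha$, where $0\le\alpha<1$. Detection earns $r>0$ and sends the site to an absorbing state $\dagger$, at which all single-site rewards and values are zero.

The information state of an unhunted target is the probability $x\in[0,1]$ that it is exposed. A search has expected net reward $R(x)=rdx-c$ and fails with probability $s(x)=1-dx$. The states after a passive slot and after a failed search are

$$\phi_0x=p_0+\rho_0x,\qquad \phi_1x=p_1+\rho_1\frac{\alpha x}{s(x)},$$

with $\phi_1\equiv p_1$ if $\alpha=0$. For any affine function $\psi$,

$$s(x)\psi(\phi_1x)=(1-x)\psi(p_1)+\alpha x\,\psi(1-q_1).\tag{1}$$

Both maps are nondecreasing, and $\phi_1$ is convex. Let $\bar x=p_0/(1-\rho_0)$ be the fixed point of $\phi_0$. We have

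$$\phi_1x\le\phi_0x,\qquad \phi_1\phi_0x\le\phi_0\phi_1x.\tag{2}$$

The first inequality follows from $\phi_1x\le p_1+\rho_1x\le\phi_0x$. For the second, write $\phi_0x=\rho_0x+(1-\rho_0)\bar x$, and use convexity and $\phi_1\bar x\le\bar x$.

Given the initial state $x_0$, we call $x_t=\phi_0^tx_0$ the *undisturbed trajectory*. By (2), the state $X_t$ under any policy satisfies $X_t\le x_t$ until the target is hunted.

### 2.1 Performance Objectives

An admissible policy is nonanticipative and searches at most $M$ sites per slot. Its value is

$$\mathsf E\sum_{t\ge0}\sum_n\beta^ta_{n,t}R_n(X_{n,t}).$$

We denote the optimal value by $V^*$. The *myopic policy* searches up to $M$ sites with the largest positive $R_n$, and has value $V^{\rm My}$. A target's *type* consists of its parameters and its initial state.

## 3 Indexation

### 3.1 The Single-Site Subproblem and Whittle's Index Policy

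Let $V_\lambda$ be the optimal value function of one site when each search incurs an extra charge $\lambda$. It is nonincreasing in $\lambda$, with Lipschitz constant $1/(1-\beta)$. Define

$$Q_\lambda(x)=R(x)-\lambda+\beta s(x)V_\lambda(\phi_1x),\qquad D_\lambda(x)=\beta\big[V_\lambda(\phi_0x)-s(x)V_\lambda(\phi_1x)\big].$$

Thus $D_\lambda$ is the future value that a search uses up. The advantage of searching is

$$\Delta_\lambda=Q_\lambda-\beta V_\lambda\circ\phi_0=R-\lambda-D_\lambda,$$

and Bellman's equation reads $V_\lambda-\beta V_\lambda\circ\phi_0=\Delta_\lambda^+$. We also use $m_\lambda=Q_\lambda-\beta Q_\lambda\circ\phi_0$. It satisfies $m_\lambda\ge\Delta_\lambda$ and

$$m_\lambda(x)=R(x)-\beta R(\phi_0x)-(1-\beta)\lambda+\beta\big[s(x)V_\lambda(\phi_1x)-\beta s(\phi_0x)V_\lambda(\phi_1\phi_0x)\big].\tag{3}$$

The following threshold property serves only as a tool. Its proof uses the exchange of adjacent actions in (2). Such exchanges also underlie the threshold theorems of Dance and Silander [1] and Li [5] for other models.

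**Lemma 1** *Let $\lambda\ge0$.*

(a) *$V_\lambda$ is convex and nondecreasing, has values in $[0,r]$, and has slopes at most $rd/(1-\beta)$.*

(b) *On $[0,\bar x]$, $m_\lambda$ is nondecreasing and $\Delta_\lambda^+=m_\lambda^+$.*

(c) *$\Delta_\lambda^+$ is nondecreasing on $[0,1]$.*

*Proof.* Put $Qv=R-\lambda+\beta s\,(v\circ\phi_1)$ and $\mathcal Tv=\sup_{j\ge0}\beta^j(Qv)\circ\phi_0^j$. Then $\mathcal T$ is a contraction with fixed point $V_\lambda$. Consider the functions $v$ that satisfy (a) and for which $v-\beta v\circ\phi_0$ is nondecreasing. This class is closed and contains $0$. We show that $\mathcal T$ preserves it.

Let $v'$ be the right derivative, and let $\psi_x$ be the supporting line of $v$ at $\phi_1x$ with slope $v'(\phi_1x)$. By (1), $Qv$ is an upper envelope of affine functions. It has at $x$ the subgradient

$$\sigma(x)=d\,[r-\beta\psi_x(1-q_1)]+\beta\rho_1v'(\phi_1x).$$

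Since $\phi_1x\le1-q_1$, the number $\psi_x(1-q_1)$ lies in $[0,r]$ and is nondecreasing in $x$. Hence $0\le\sigma\le rd/(1-\beta)$. Also $Qv\le r$, so $\mathcal Tv$ satisfies (a).

Let $x\le\bar x$, so that $\phi_0x\ge x$. The first term of $\sigma$ is nonnegative and nonincreasing. For the second term, the hypothesis on $v$, convexity and (2) give

$$v'(\phi_1x)\ge\beta\rho_0v'(\phi_0\phi_1x)\ge\beta\rho_0v'(\phi_1\phi_0x).$$

So $\sigma(x)\ge\beta\rho_0\sigma(\phi_0x)$, and $m=Qv-\beta(Qv)\circ\phi_0$ is nondecreasing on $[0,\bar x]$. Now

$$\beta^jQv(\phi_0^jx)=\sum_{i\ge j}\beta^im(\phi_0^ix),$$

where $m(\phi_0^ix)$ is nondecreasing in $i$. Therefore $\mathcal Tv(x)=\sum_i\beta^im^+(\phi_0^ix)$, and $\mathcal Tv-\beta(\mathcal Tv)\circ\phi_0=m^+$ on $[0,\bar x]$.

On $[\bar x,1]$ this difference is nondecreasing because $\mathcal Tv$ is convex and nondecreasing and $\phi_0x\le x$. So the class is preserved. Taking $v=V_\lambda$ gives all three claims. ∎

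By (a) and (2), $D_\lambda\ge0$ for $\lambda\ge0$.

**Definition 2** The *index* of state $x$ is $\lambda^*(x)=\min\{\lambda\ge0:\Delta_\lambda(x)\le0\}$. A state is *eligible* if $\Delta_0(x)\ge0$. *Whittle's policy* searches only sites in eligible states. It leaves a site of positive index unsearched only if it searches $M$ sites whose indices are at least as large. Ties are resolved arbitrarily. Its value is denoted by $V^{\rm W}$.

Suppose that a site is indexable, so that each action is optimal exactly on its own side of a critical charge. Then $\lambda^*$ is the positive part of that charge, and Definition 2 gives the policy of [7]. Our guarantees do not assume indexability.

By Lemma 1 and continuity, $\lambda^*$ is nondecreasing and has closed sublevel sets. At an eligible state, $\Delta_{\lambda^*(x)}(x)=0$, so $0\le\lambda^*(x)\le R(x)$.

### 3.2 Index Bounds

Define

$$J(x)=R(x)-h\,[R(\phi_0x)-R(x)]^+.$$

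This function is nondecreasing. It equals $R$ on $[\bar x,1]$, and $(1-\beta)J=R-\beta R\circ\phi_0$ on $[0,\bar x]$.

**Lemma 3** (a) *For $\lambda\ge0$, $\Delta_\lambda^+\ge(1-\beta)(J-\lambda)$. In particular, $\lambda^*\ge J$.*

(b) *For $x\le\bar x$,*

$$R(x)\le(1-f)J(\phi_0^kx)+fJ(\phi_0^{k+1}x)\le J(\phi_0^{\lceil h\rceil}x).$$

*Proof.* (a) For $x\le\bar x$, we have $s(x)\ge s(\phi_0x)$ and

$$V_\lambda(\phi_1x)\ge\beta V_\lambda(\phi_0\phi_1x)\ge\beta V_\lambda(\phi_1\phi_0x).$$

So the bracket in (3) is nonnegative, and Lemma 1(b) applies. For $x\ge\bar x$, we have $\Delta_\lambda^+(x)\ge(1-\beta)V_\lambda(x)\ge(1-\beta)(R(x)-\lambda)$.

(b) The increments $\delta_j=R(\phi_0^{j+1}x)-R(\phi_0^jx)$ are nonnegative and nonincreasing. Hence

$$J(\phi_0^kx)\ge R(x)-f\delta_k,\qquad J(\phi_0^{k+1}x)\ge R(x)+(1-f)\delta_k.$$

Averaging gives the first inequality, and monotonicity of $J$ gives the second. ∎

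## 4 Worst-Case Analysis of Whittle's Index Policy

### 4.1 Replicated Targets

#### 4.1.1 The Extremal Instances

The construction uses two kinds of target. The reward of a *ramp* target grows linearly, so its index lags by the full $h$ slots. A *step* target becomes profitable abruptly, and its index then nearly equals its reward. In each slot, some step target just outbids the ramp targets while paying much less than they would.

**Proposition 4** *For all $\beta\in(0,1)$, $M,L\ge1$ and $\delta>0$, there is an instance in which every type occurs at least $L$ times and*

$$V^{\rm W}<(1/C_\beta+\delta)\,V^{\rm My}.$$

*The common misdetection probability can be any sufficiently small $\alpha\ge0$. For $\alpha=0$, every site is indexable over all real charges.*

*Proof.* Fix an integer $T\ge1$ and $\eta\in(0,1)$, and let $\varepsilon\to0$. All targets have $p_1=\varepsilon^2$, $q_1=1/2$ and $\alpha\le\varepsilon$. Put $v_j=(j-k-1)^++\eta$. Take $\max\{L,MT\}$ copies of each of the following types.

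| Type | $p_0$ | $q_0$ | $x_0$ | $rd$ | $c$ is set so that |
|---|---|---|---|---|---|
| ramp | $\varepsilon-\varepsilon^2$ | $\varepsilon^2$ | $1-2\varepsilon$ | $\varepsilon^{-2}$ | $R(x_0)=f-1$ |
| step $j$, $0\le j<T$ | $1-\varepsilon-\varepsilon^2$ | $\varepsilon$ | $\bar x-\varepsilon^2$ | $\varepsilon^{-2j-1}$ | $R(\bar x)=v_j$ |

For small $\varepsilon$ the costs are positive and the assumptions of Section 2 hold.

*Ramp targets.* Here $\bar x=1-\varepsilon$ and

$$R(x_t)=f-1+\frac{1-(1-\varepsilon)^t}{\varepsilon}\le t.$$

Thus $R(x_t)\to t-1+f$ and $J(x_t)\to t-k-1$. Moreover, $s(x_t)\le3\varepsilon$, and for $\lambda\ge0$,

$$V_\lambda(\phi_1x_t)\le V_0(x_{t+1})\le\sum_{i\ge0}\beta^i(t+1+i).$$

By (3), $m_\lambda(x_t)\le(1-\beta)(J(x_t)-\lambda)+O(\varepsilon)$, uniformly in $\lambda\ge0$ and $t<T$. Lemma 1(b) now gives

$$\lambda^*(x_t)\le(t-k-1)^++o(1)=v_t-\eta+o(1).$$

By monotonicity, this bounds the index of every ramp target in slot $t$.

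*Step targets.* For type $j$ we have $R(x_t)=v_j-\varepsilon^{2(t-j)+1}$. This is negative for $t<j$, so the type is not searched before slot $j$. Lemma 3(a) gives $\lambda^*(x_j)\ge v_j-(1+h)\varepsilon$.

*The two policies.* In each slot $t<T$, at least $M$ copies of every type are still undisturbed. The undisturbed step targets of type $t$ outrank every ramp target. So Whittle's policy searches only step targets of types $j\le t$, and earns at most $Mv_t$. In any slot $t$, no search has reward above $t+1$. The myopic policy earns at least what $M$ undisturbed ramp targets offer, and never earns a negative amount. Therefore

$$\limsup_{\varepsilon\to0}\frac{V^{\rm W}}{V^{\rm My}}\le\frac{\sum_{t<T}\beta^tv_t+\sum_{t\ge T}\beta^t(t+1)}{\sum_{t<T}\beta^t(t-1+f)^+}$$

for $T\ge3$. As $\eta\to0$ and $T\to\infty$, the numerator tends to $\beta^kh^2$ and the denominator to $h^2(1+f/h)$. Their ratio is $1/C_\beta$.

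*Indexability.* Let $\alpha=0$ and $\lambda\in\mathbb R$. The bracket in (3) equals

$$V_\lambda(p_1)\,[(1-\beta\rho_0)(1-x)-\beta q_0].$$

So $m_\lambda(x)$ decreases in $\lambda$ at rate at least $1-\beta-\beta^2q_0/(1-\beta)$, which is positive for small $\varepsilon$. The same holds for

$$\Delta_\lambda(x)=\inf_{j\ge1}\sum_{i<j}\beta^im_\lambda(\phi_0^ix).$$

Hence $\Delta_\lambda(x)$ is strictly decreasing in $\lambda$ and has exactly one zero. ∎

#### 4.1.2 A Matching Guarantee

**Proposition 5** *If every type occurs at least $L\ge M$ times, and $T=\lfloor L/M\rfloor$, then*

$$V^{\rm W}\ge\Big(\frac1{C_\beta}-\sum_{j\ge T}j\beta^{j-1}\Big)V^*.$$

*Proof.* Let $R_t^*=\max_nR_n(x_{n,t})^+$ and $J_t^*=\max_nJ_n(x_{n,t})^+$. Clearly $V^*\le M\sum_t\beta^tR^*_t$.

Let $u_t$ be the maximum of $R_n(x_{n,t})^+$ over the sites with $x_{n,0}>\bar x_n$, or zero if there are none. Then $u_t$ is nonincreasing, and $u_t\le J_t^*$. We claim that

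$$R_t^*-u_t\le(1-f)(J^*_{t+k}-u_{t+k})+f(J^*_{t+k+1}-u_{t+k+1}).$$

This is trivial if $R_t^*=u_t$. Otherwise it follows from Lemma 3(b) and the monotonicity of $u_t$. Summing gives $\sum_t\beta^t(R_t^*-u_t)\le C_\beta\sum_t\beta^t(J_t^*-u_t)$, and so

$$\sum_t\beta^tR_t^*\le C_\beta\sum_t\beta^tJ_t^*.\tag{4}$$

Fix $t$ with $J_t^*>0$, and a type that attains this maximum. Let $\tau\le t$ be the first slot with $R(x_\tau)\ge0$ for that type. Whittle's policy searches no copy before slot $\tau$.

If $t<\tau+T$, then at least $M$ copies are undisturbed in slot $t$, each with index at least $J_t^*$. The policy then earns at least $MJ_t^*$.

If $t=\tau+j$ with $j\ge T$, then $J_t^*\le R(x_t)\le jR^*_{\tau+1}$. This is because the sequence $R(x_i)$ is either nonincreasing, or concave with $R(x_\tau)\ge0$.

Since the policy's one-slot rewards are nonnegative, in all cases its reward in slot $t$ is at least

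$$M\Big(J_t^*-\sum_{j=T}^tjR^*_{t-j+1}\Big).$$

Multiply by $\beta^t$, sum over $t$, and use (4). ∎

From Propositions 4 and 5 we conclude:

**Theorem 6** *Fix $\beta\in(0,1)$ and $L\ge M\ge1$. Let $\varrho$ be the infimum of $V^{\rm W}/V^*$ over the instances with $V^*>0$ in which every type occurs at least $L$ times. Then*

$$\frac1{C_\beta}-\sum_{j\ge\lfloor L/M\rfloor}j\beta^{j-1}\;\le\;\varrho\;\le\;\frac1{C_\beta}.$$

### 4.2 Arbitrary Instances

Without replication, we must account for the harm that the policy's own searches do to later opportunities.

Let $W_n\ge0$ be the expected discounted reward that Whittle's policy collects from site $n$. Let $\Lambda_t$ be the least index among the sites it searches in slot $t$, with $\Lambda_t=0$ if it searches fewer than $M$. Every unsearched site has index at most $\Lambda_t$, and

$$M\sum_t\beta^t\,\mathsf E\Lambda_t\le V^{\rm W}=\sum_nW_n.\tag{5}$$

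As in [4], we use single-site Lagrangian values as potentials. Here the multiplier varies over time, and the policy is not modified to fit it.

#### 4.2.1 Case I: $\beta\le1/2$

**Proposition 7** *If $\beta\le1/2$, then $V^*\le18\,V^{\rm W}$.*

*Proof.* Every search made by the policy is optimal at charge $0$. Telescoping $V_0$ along the actual and the undisturbed trajectories of site $n$ gives

$$W_n=\sum_t\beta^t\,\mathsf E\big[\Delta_0^+(x_t)-(1-a_t)\Delta_0^+(X_t)\big].$$

Each bracket is nonnegative by Lemma 1(c). With $\kappa=\lambda^*(x)$, we also have

$$\Delta_0^+(x)=\Delta_0^+(x)-\Delta_\kappa^+(x)\le V_0(x)-V_\kappa(x)\le\frac{\kappa}{1-\beta}.$$

So the subtracted term is at most $\Lambda_t/(1-\beta)$. Put $\mu_t=\mathsf E\Lambda_t/(1-\beta)^2$ and $\xi_{n,t}=(J_n(x_{n,t})-\mu_t)^+$. Lemma 3(a) yields $W_n\ge(1-\beta)\sum_t\beta^t\xi_{n,t}$.

Since $h\le1$, Lemma 3(b) gives $R(x_t)\le J(x_t)^++hJ(x_{t+1})^+$. This also holds above $\bar x$, where $R=J$. Using $J_n(x_{n,t})^+\le\mu_t+\xi_{n,t}$ and (5), we obtain

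$$V^*\le\Big(1+\frac h\beta\Big)\sum_t\beta^t\Big(M\mu_t+\sum_n\xi_{n,t}\Big)\le3\,(4+2)\,V^{\rm W}.\qquad∎$$

#### 4.2.2 Case II: $\beta>1/2$

**Proposition 8** *Let $B=\beta^{-\lceil h\rceil-1}$. Then $V^*\le\big[(\sqrt B+\sqrt2)^2+2\big]V^{\rm W}$.*

The proof rests on three lemmas. The first bounds the harm done by a search that would be premature at a higher charge.

**Lemma 9** *If $x$ is eligible, $\lambda\ge0$ and $\Delta_\lambda(x)\le0$, then $D_\lambda(x)\le2R(x)$.*

*Proof.* Let $\kappa=\lambda^*(x)\le\lambda$. Since $D_\kappa(x)=R(x)-\kappa$, it suffices to prove $D_\lambda(x)\le2D_\kappa(x)$. At both charges the passive action is optimal on $[0,x]$. In particular, $D(x)=V(x)-\beta s(x)V(\phi_1x)$ at both charges.

*High states: $x\ge\bar x$.* Here $V_\lambda(x)=\beta V_\lambda(\phi_0x)\le\beta V_\lambda(x)$. So $V_\lambda(x)=0$ and $D_\lambda(x)=0$.

*Intermediate states: $\phi_1x\le x<\bar x$.* Let $j\ge0$ be the largest integer with $\phi_0^j\phi_1x\le x$. Then

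$$V_\kappa(\phi_1x)\le\beta^jV_\kappa(x),\qquad V_\lambda(\phi_1x)\ge\beta^{j+1}V_\lambda(x).$$

Hence

$$D_\lambda(x)\le\big(1-s(x)\beta^{j+2}\big)V_\lambda(x)\le2\big(1-s(x)\beta^{j+1}\big)V_\kappa(x)\le2D_\kappa(x).$$

*Low states: $x<\phi_1x$.* Put $H_\lambda=r-\beta V_\lambda$ and $\omega_\lambda=(1-\beta)r+\beta(c+\lambda)$. Then

$$H_\lambda=\min\{(1-\beta)r+\beta H_\lambda\circ\phi_0,\ \ \omega_\lambda+\beta s\,(H_\lambda\circ\phi_1)\},\tag{6}$$

$$rdx-D_\lambda(x)=H_\lambda(\phi_0x)-s(x)H_\lambda(\phi_1x).\tag{7}$$

Let $g=1+\beta s\,(g\circ\phi_1)$ be the work measure of the policy that always searches. By iteration and (1), $g$ is affine, nonincreasing and at least $1$.

We claim that $u=H_\lambda/g$ is nondecreasing. After division by $g$, the two branches of (6) are

$$\frac{(1-\beta)r}{g}+\beta\Big(\rho_0+(1-\rho_0)\frac{g(\bar x)}g\Big)(u\circ\phi_0)\quad\text{and}\quad\omega_\lambda-\Big(1-\frac1g\Big)(\omega_\lambda-u\circ\phi_1).$$

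If $u$ is nondecreasing with values in $[0,\omega_\lambda]$, then so is the minimum of these two functions. Value iteration from $u=0$ proves the claim.

The interval $[x,\bar x]$ is invariant under both maps. On it, $m_\kappa\ge m_\kappa(x)\ge\Delta_\kappa(x)=0$. By Lemma 1(b), $V_\kappa=\sum_i\beta^im_\kappa\circ\phi_0^i=Q_\kappa$ there. So always searching is optimal, and $H_\kappa=\omega_\kappa g$ on $[x,\bar x]$.

Put $\Gamma=g(\phi_0x)-s(x)g(\phi_1x)$. At charge $\kappa$, (7) gives $\omega_\kappa\Gamma=c+\kappa\ge0$. Also $H_\lambda\ge H_\kappa$, so $u(\phi_1x)\ge\omega_\kappa$. At charge $\lambda$, (7) therefore gives

$$rdx-D_\lambda(x)\ge u(\phi_1x)\,\Gamma\ge\omega_\kappa\Gamma=rdx-D_\kappa(x).\qquad∎$$

The second lemma shows that a site yields a fixed share of its Lagrangian value unless the sensors are usually taken by higher indices. Define

$$b_\tau(\ell)=(1-\beta)\sum_{t\ge\tau}\beta^{t-\tau}\Pr(\Lambda_t>\ell).$$

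For a given site, put $y_t=\min\{x_t,\bar x\}$. This sequence is nondecreasing, and $y_{t+1}=\phi_0y_t$.

**Lemma 10** *Let $\ell\ge0$ and $\theta\in(0,1)$. Suppose that $J(y_\tau)>\ell$ at site $n$, and that $b_i(\ell)\le\theta$ for all $i\le\tau+1$. Then $2W_n\ge(1-\theta)V_\ell(y_0)$.*

*Proof.* The set $Z=\{x:\lambda^*(x)\le\ell\}$ is either empty or an interval $[0,z]$ with $z<y_\tau$. Put $\lambda=\ell$ in the first case and $\lambda=\lambda^*(z)$ in the second. Then $\lambda\le\ell$, and $\Delta_\lambda^+$ vanishes exactly on $Z$. Write $V=V_\lambda$ and $y=y_{\tau+1}$, and define the potential $G(x)=V(\min\{x,y\})$.

*Active slots.* We claim that every eligible $x$ satisfies

$$G(x)-\beta s(x)G(\phi_1x)\le2R(x).\tag{8}$$

If $x\le y_\tau$, then $\phi_1x\le y$. The left side is $R(x)-\lambda$ for $x\notin Z$. It is $D_\lambda(x)$ for $x\in Z$, and Lemma 9 applies.

If $y_\tau\le x\le y$, the left side is $R(x)-\lambda+\beta s(x)[V(\phi_1x)-V(y)]^+$. By (2) and Lemma 1(a), the last term is at most

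$$\beta[V(\phi_0x)-V(x)]\le h[R(\phi_0x)-R(x)]=R(x)-J(x)\le R(x).$$

If $x>y$, the left side is at most $G(y)-\beta s(x)G(\phi_1y)$. By the previous case and $G\le r$, this is at most $2R(y)+rd(x-y)\le2R(x)$.

*Passive slots.* Let $F=G-\beta G\circ\phi_0$. It equals $\Delta_\lambda^+$ on $[0,y_\tau]$, equals $V-\beta V(y)$ on $[y_\tau,y]$, and is constant on $[y,1]$. So $F$ is nonnegative and nondecreasing, and vanishes on $Z$. In particular, $F(X_t)\le F(y_t)$. If the site is unsearched and $F(X_t)>0$, then $\Lambda_t>\ell$.

Telescoping $G$ along the policy's trajectory and using (8), we get

$$G(x_0)\le2W_n+\sum_t\beta^tF(y_t)\Pr(\Lambda_t>\ell).$$

The sequence $F(y_t)$ is a nonnegative combination of the sequences $1\{t\ge i\}$ with $i\le\tau+1$. So the last sum is at most $\theta\sum_t\beta^tF(y_t)=\theta G(y_0)$. Finally, $G(x_0)=G(y_0)=V(y_0)\ge V_\ell(y_0)$. ∎

The third lemma handles the transient states above $\bar x$. It adapts the exchange argument behind the factor two for greedy algorithms [2].

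**Lemma 11** *Under any admissible policy, the expected discounted reward from searches made in states $x>\bar x$ is at most $2V^{\rm W}$.*

*Proof.* Give the $N$-site problem the rewards $\hat R(x)=R(x)^+1\{x>\bar x\}$. Let $\Phi_j$ be its optimal value over $j$ slots. For one site, with the other states fixed, put $\Psi_j(x)=\Phi_j(x,\cdot)-\Phi_j(\dagger,\cdot)$. We prove by induction on $j$ that

(i) $0\le\Psi_j\le r$, and $\Psi_j(x)=0$ if $\hat R(x)=0$;

(ii) $\Psi_j$ is nondecreasing;

(iii) $\Psi_j(\phi_0x)\le\hat R(x)+s(x)\Psi_j(\phi_1x)$.

For (i), note that the site can be ignored, that $\hat R(x)+\beta s(x)r\le r$, and that $\{\hat R=0\}$ is invariant under both maps.

For (ii), let $x<x'$ with $\hat R(x)>0$, and use at $x'$ a joint action that is optimal at $x$. If the site is passive, the induction hypothesis applies. If it is searched, the extra reward $r[s(x)-s(x')]$ covers the loss from the lower survival probability, by (i).

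For (iii), let $y=\phi_0x$. We may assume $\hat R(y)>0$, so that $x>y>\bar x$. Take an optimal joint action for $\Phi_{j+1}(y,\cdot)$. Let $A$ be its immediate reward at the other sites plus $\beta\,\mathsf E\Phi_j(\dagger,\cdot)$, where expectations are over those sites' next states. Then

$$\Phi_{j+1}(y,\cdot)\le A+\hat R(y)+\beta s(y)\,\mathsf E\Psi_j(\phi_1y).$$

This is an equality if the site is searched, and follows from (iii) for $j$ otherwise. By (i), (ii) and (2), the right side is at most

$$A+\hat R(x)+\beta s(x)\,\mathsf E\Psi_j(\phi_0\phi_1x).$$

Using the same action at the other sites, with this site passive, shows that the last expression is at most

$$\hat R(x)+s(x)\Phi_{j+1}(\phi_1x,\cdot)+(1-s(x))\Phi_{j+1}(\dagger,\cdot).$$

This proves (iii) for $j+1$.

Let $\Phi=\lim_j\Phi_j$. In a joint state $\mathbf x$, let $w$ be the one-slot reward of Whittle's policy and $\mathbf X'$ its next state. Since $\hat R\le\lambda^*$, any $M$ values of $\hat R$ sum to at most $w$. By (i) and (ii),

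$$\Phi(\mathbf x)\le w+\beta\Phi(\phi_0\mathbf x),$$

where $\phi_0$ acts on each unhunted site. Applying (iii) to the searched sites one at a time gives $\Phi(\phi_0\mathbf x)\le w+\mathsf E\Phi(\mathbf X')$. Thus $\Phi(\mathbf x)\le2w+\beta\,\mathsf E\Phi(\mathbf X')$, and iteration completes the proof. ∎

*Proof of Proposition 8.* Fix $\theta\in(0,1)$ and put $K=\lceil h\rceil$. Define

$$\nu_t=\min\{\ell\ge0:\ b_i(\ell)\le\theta\text{ for all }i\le t\},\qquad\mu_t=\nu_{t+K+1}.$$

The minimum exists by right continuity, and $\nu_t$ is bounded and nondecreasing.

For $\ell\ge0$, the set $\{t:\nu_t>\ell\}$ is either empty or starts at the first $i$ with $b_i(\ell)>\theta$. Hence

$$\sum_t\beta^t1\{\nu_t>\ell\}\le\frac1\theta\sum_t\beta^t\Pr(\Lambda_t>\ell).$$

Integrating over $\ell$ and using (5) gives $M\sum_t\beta^t\mu_t\le BV^{\rm W}/\theta$.

Now take any admissible policy, with states $Y_{n,t}$ and actions $a_{n,t}$. By Lemma 11, its value is at most

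$$2V^{\rm W}+M\sum_t\beta^t\mu_t+\sum_nU_n,\qquad U_n=\mathsf E\sum_t\beta^ta_{n,t}1\{Y_{n,t}\le\bar x_n\}\big(R_n(Y_{n,t})-\mu_t\big).$$

Fix a site, and let $\tau$ be the first slot with $J(y_\tau)>\nu_{\tau+1}$. If $t+K<\tau$ and $Y_t\le\bar x$, then Lemma 3(b) gives $R(Y_t)\le J(y_{t+K})\le\mu_t$. In particular, $U_n\le0$ if $\tau=\infty$.

If $\tau<\infty$, put $\ell=\nu_{\tau+1}$. For $t+K\ge\tau$ we have $\mu_t\ge\ell$. So each search counted in $U_n$ contributes at most $(R(Y_t)-\ell)^+$. The function $S(x)=V_\ell(\min\{x,\bar x\})$ satisfies

$$S(x)\ge\beta S(\phi_0x),\qquad S(x)\ge(R(x)-\ell)^+1\{x\le\bar x\}+\beta s(x)S(\phi_1x),$$

by Bellman's equation and $D_\ell\ge0$. Hence $U_n\le V_\ell(y_0)$, which is at most $2W_n/(1-\theta)$ by Lemma 10. Altogether,

$$V^*\le\Big(2+\frac B\theta+\frac2{1-\theta}\Big)V^{\rm W}.$$

Take $\theta=\sqrt B/(\sqrt B+\sqrt2)$. ∎

#### 4.2.3 The Uniform Guarantee

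If $\beta>1/2$, then $K=\lceil h\rceil\ge2$ and $B<(K/(K-1))^{K+1}\le8$. From Propositions 7 and 8 we conclude:

**Theorem 12** *In every instance of the model of Section 2 with $0<\beta<1$, and from every initial state, $V^{\rm W}\ge V^*/20$.*

## 5 Further Benchmarks

### 5.1 Zero Sensing Costs

The instances of Proposition 4 use heterogeneous targets with large rewards and costs. A constant loss remains with identical targets and free search.

**Proposition 13** *Fix $\beta\in(0,1)$ and $M$, and let $K=\lceil h\rceil$. Over instances with a single type and $c=0$, the infimum of $V^{\rm W}/V^{\rm My}$ is at most $\beta^K(1+K/h)$. This bound tends to $2/e$ as $\beta\nearrow1$.*

*Proof.* Take $p_0=q_1=d=\varepsilon$, $p_1=q_0=x_0=\varepsilon^2$ and $r=\varepsilon^{-2}$. Then $R(x_t)\le t+\varepsilon$. As $\varepsilon\to0$, $R(x_t)\to t$ and $J(x_t)\to t-h$.

For fixed $t$, both $\phi_1x_t-x_t$ and $1-s(x_t)$ are $O(\varepsilon^2)$, and $V_0(x_t)=O(1)$. The slopes of $V_0$ are $O(1/\varepsilon)$. So (3) and Lemma 1(b) give

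$$m_0(x_t)=(1-\beta)J(x_t)+\beta m_0^+(x_t)+O(\varepsilon).$$

For $t<h$ and small $\varepsilon$, this forces $\Delta_0(x_t)\le m_0(x_t)<0$. Whittle's policy therefore idles before slot $K$, and earns at most $M\sum_{t\ge K}\beta^t(t+\varepsilon)$.

As $N\to\infty$ and $\varepsilon\to0$, $V^{\rm My}\to M\sum_t t\beta^t$. Finally, $\sum_{t\ge K}t\beta^t\big/\sum_tt\beta^t=\beta^K(1+K/h)$. ∎

### 5.2 Alternative Index Policies

Call an index *local* if it depends only on $\beta$, $M$, and the site's own parameters and state. Its policy searches up to $M$ sites with the largest positive indices. A constant gap for all index policies appears in [4] for a different model. Here the gap is explicit.

**Proposition 14** *For given $\beta\in(0,1)$ and $M$, no local index guarantees a fraction of $V^*$ larger than $\gamma=2/(1+\sqrt{5-4\beta})$, even for identical targets. As $\beta\searrow0$, $\gamma\to(\sqrt5-1)/2$.*

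*Proof.* Use the dynamics and initial state of a step target. Choose $r$ and $c$ so that $R(x_0)=\gamma\beta$ and $R(\bar x)=1$. All attainable one-slot rewards are at most $1$. Also $s(x_0)=O(\varepsilon)$, and $R(x_t)\ge1-\varepsilon^2$ for $t\ge1$.

If the index of $x_0$ is positive, take $N=M$. The policy earns at most $M(\gamma\beta+O(\varepsilon))$, whereas waiting one slot earns at least $M\beta(1-\varepsilon^2)$.

Otherwise, let $N\to\infty$. The policy earns at most $Mh$, whereas $V^*\to M(\gamma\beta+h)$ as $\varepsilon\to0$. The ratio of these is $1/(1+\gamma(1-\beta))=\gamma$. ∎

## 6 Concluding Remarks

The near-optimality observed in [7] does not extend to the whole model. No guarantee for Whittle's policy can exceed $1/C_\beta$, however many sensors there are, and this value is exact in the limit of many targets of each type. The loss is nevertheless bounded, uniformly in $\beta<1$ and in all other parameters.

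We have not determined the exact constant without replication. It lies between $1/20$ and $1/C_\beta$, and we know of no instance with a ratio below $1/C_\beta$. The total reward criterion $\beta=1$ is not treated here.
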